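\documentclass[journal,twocolumn]{IEEEtran}

\usepackage{cite}
\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{claim}{Claim}
\newtheorem{corollary}{Corollary}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\SNR}{\mathsf{SNR}}
\newcommand{\CN}{\mathcal{CN}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}

\title{Approximate Feedback Capacity of the Gaussian Multicast Channel from Two Nonfeedback Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of a theorem of Suh, Goela and Gastpar. It states that the capacity region of the Gaussian multicast channel with $M\ge2$ transmitters, $K$ receivers, and noiseless feedback of all outputs to all transmitters is within $\log\{2(M-1)\}$ bits per transmitter of the cut-set bound. Our proof adds two ordinary nonfeedback codes, each at half power. The transmitters decode one, the receivers decode the other, and every node subtracts the code it does not need. For arbitrary complex gains, independent noises and average power constraints, this gives a gap of at most $1$ bit for $M=2$ and less than $1.062$ bits for all $M$ and $K$. We also recover the original inner bound, after a necessary correction for the phases of the gains.
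\end{abstract}

\begin{IEEEkeywords}
Backward Decoding, Constant Gap, Feedback Capacity, Gaussian Multicast Channel
\end{IEEEkeywords}

\section{Introduction}

How much feedback is worth depends on the network. It adds nothing to the capacity of a memoryless point-to-point link~\cite{Shannon56}, and only a bounded amount to that of the two-user Gaussian multiple-access channel (MAC)~\cite{Ozarow}. With a second receiver the benefit can grow without limit, as it does in the interference channel~\cite{SuhTse}.

Suh, Goela and Gastpar~\cite{SGG} showed that this happens even when all receivers want all messages. Their main theorem determines the feedback capacity region of this multicast channel to within $\log\{2(M-1)\}$ bits for each of the $M$ transmitters. The proof first develops a feedback coding theorem for discrete channels, in which the earlier messages select the current codebook. It then evaluates that theorem for correlated Gaussian inputs, and matches the correlation to the conditional covariances in the cut-set bound. One may ask whether an approximate result needs a coding theorem of its own.

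We show that it does not. Each transmitter sees all outputs, so a plain MAC code lets the transmitters pool their messages. They can then act as one antenna array, and a plain common-message code carries the pooled messages to the receivers. We send the sum of these two codes, the second lagging one block behind the first. The transmitters work forward in time and subtract the second code. The receivers work backward and subtract the first. Each decoder thus faces exactly the nonfeedback channel for which it was designed, and the feedback analysis is one union bound.

The argument treats all $M$ at once. It needs no conditional codebooks, no typicality analysis, no passage from discrete to Gaussian alphabets, and no matching of correlations. The only coding result used is the random coding theorem for the Gaussian MAC without feedback, whose short proof is included. The resulting gap is never larger than that of~\cite{SGG} and does not grow with $M$.

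Theorems~\ref{thm:inner} and~\ref{thm:outer} and Corollary~\ref{cor:gap} make up the whole proof. Section~\ref{sec:original} is a supplement on the particular inner region stated in~\cite{SGG}. That region is achievable when the gains into each receiver share a phase, but not for all complex gains, and we prove a corrected version that holds in general. We do not revisit the deterministic model or the computation example of~\cite{SGG}.

{\bf Related Work:} The closest work is~\cite{SGG}, and we keep its order of decoding. Block Markov superposition with decoding at the transmitters is due to Cover and Leung~\cite{CoverLeung}; see~\cite{CoverElGamal} for the relay counterpart. Backward decoding is due to Willems and van der Meulen~\cite{Willems}. Writing a Gaussian input as a fresh part plus a common part is standard in this line of work, and the removal of decoded layers from the feedback appears, for instance, in~\cite{LapidothWigger}. Our change is to let the common part carry the \emph{entire} previous message tuple, so that the receivers never extract information from the fresh part. This is what separates the two codes.

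The max-min problem that governs the common-message code comes from multi-antenna multicasting~\cite{Sidiropoulos,JindalLuo}. Bounds on the gain from optimizing an input covariance are a usual step in constant-gap results~\cite{ADT,NNC,Kolte}, and inequality~(\ref{eq:det}) is a bound of this kind. Those papers treat general networks, and their gaps grow with the number of nodes.

\section{Model}

There are $M\ge2$ transmitters and $K\ge1$ receivers, each with one antenna. At time $i$ the vector of outputs is
\begin{align*}
Y[i]=GX[i]+Z[i],
\end{align*}
where $G\in\mathbb{C}^{K\times M}$ is arbitrary and the $Z[i]$ are i.i.d.\ $\CN(0,I)$. Row $k$ of $G$ is $g_k=(g_{1k},\ldots,g_{Mk})$.

The messages $W_1,\ldots,W_M$ are independent and uniform, with rates $R_1,\ldots,R_M$ over $N$ channel uses. The input $X_m[i]$ may depend on $W_m$ and on all past outputs $Y^{i-1}$, subject to $\frac1N\sum_i E|X_m[i]|^2\le1$. Receiver $k$ must recover every message from its own outputs $Y_k^N$. We write $\mathcal{C}$ for the closure of the set of rate tuples at which this is possible with vanishing average error probability.

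Rates are nonnegative and logarithms are binary. For $S\subseteq[M]:=\{1,\ldots,M\}$, let $R(S)=\sum_{m\in S}R_m$ and let $G_S$ consist of the columns of $G$ indexed by $S$. Let $\mathcal{Q}$ be the compact set of positive semidefinite $M\times M$ matrices with diagonal entries at most $1$, and let $Q_S$ be the principal submatrix of $Q$ on $S$. Define
\begin{align}
\label{eq:snr0}
\SNR_0:=\max_{Q\in\mathcal{Q}}\ \min_k\ g_kQg_k^*.
\end{align}
This is the largest signal-to-noise ratio that fully cooperating transmitters can offer to all receivers at once. If the gains into each receiver share a phase, the all-ones matrix is optimal and $\SNR_0=\min_k(\sum_m|g_{mk}|)^2$.

\section{Main Results}

\begin{theorem}[Inner Bound]
\label{thm:inner}
Let $\mathcal{R}$ be the set of rate tuples satisfying
\begin{align}
\label{eq:in1}
R(S)&\le\log\det\left(I+\tfrac12G_SG_S^*\right),\quad\forall S\subseteq[M],\\
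\label{eq:in2}
R([M])&\le\log\left(1+\tfrac12\SNR_0\right).
\end{align}
Then $\mathcal{R}\subseteq\mathcal{C}$.
\end{theorem}
\begin{IEEEproof}
The scheme is given in Section~\ref{sec:inner}.
\end{IEEEproof}

\begin{theorem}[Outer Bound]
\label{thm:outer}
Let $\bar{\mathcal{C}}$ be the set of rate tuples satisfying
\begin{align}
\label{eq:out1}
R(S)&\le\max_{Q\in\mathcal{Q}}\log\det\left(I+G_SQ_SG_S^*\right),\quad\forall S\subseteq[M],\\
\label{eq:out2}
R([M])&\le\log\left(1+\SNR_0\right).
\end{align}
Then $\mathcal{C}\subseteq\bar{\mathcal{C}}$.
\end{theorem}
\begin{IEEEproof}
The argument is given in Section~\ref{sec:outer}.
\end{IEEEproof}

\begin{remark}
The cut-set bound requires $R(S)\le I(X_S;Y|X_{S^c})$ and $R([M])\le I(X;Y_k)$ for all $S$ and $k$, under one input law with $E[XX^*]\in\mathcal{Q}$. Since Gaussian vectors maximize entropy, the cut-set region lies inside $\bar{\mathcal{C}}$. A bound on the gap to $\bar{\mathcal{C}}$ therefore also bounds the gap to the cut-set region. $\Box$
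\end{remark}

\begin{corollary}[Constant Gap]
\label{cor:gap}
Let $\Delta=1$ for $M=2$, and $\Delta=\frac{2\log e}{e}<1.062$ for $M\ge3$. With $\oplus$ denoting the Minkowski sum,
\begin{align*}
\mathcal{R}\subseteq\mathcal{C}\subseteq\bar{\mathcal{C}}\subseteq\mathcal{R}\oplus[0,\Delta]^M.
\end{align*}
In particular, the gap is at most $\log\{2(M-1)\}$ bits per transmitter for every $K$ and $G$.
\end{corollary}
\begin{IEEEproof}
Only the last inclusion remains. Fix $Q\in\mathcal{Q}$ and a set $S$ of size $s\ge1$, and put $A=\frac12G_S^*G_S$. Obtain $T$ from $2Q_S$ by raising every eigenvalue below $1$ to $1$. Since $2Q_S\preceq T$ and $T^{-1}\preceq I$,
\begin{align}
\det(I+G_SQ_SG_S^*)&\le\det(I+TA)\nonumber\\
&=\det T\,\det(T^{-1}+A)\nonumber\\
&\le\det T\,\det\left(I+\tfrac12G_SG_S^*\right),\label{eq:det}
\end{align}
where both inequalities also use $\det(I+CD)=\det(I+DC)$.

Suppose that $r$ eigenvalues of $2Q_S$ exceed $1$. If $r=0$, then $\det T=1$. Otherwise their sum is at most $2s$, so the AM--GM inequality gives $\det T\le(2s/r)^r$. This equals $2^s$ when $s\le2$, and it is always at most $e^{2s/e}$ because $\ln t\le t/e$. Hence the bound~(\ref{eq:out1}) exceeds~(\ref{eq:in1}) by at most $|S|\Delta$. Also,~(\ref{eq:out2}) exceeds~(\ref{eq:in2}) by at most $1\le\Delta$.

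Given $R\in\bar{\mathcal{C}}$, set $R'_m=\max\{R_m-\Delta,0\}$. For any $S$, let $S'=\{m\in S:R'_m>0\}$. Then $R'(S)=R(S')-|S'|\Delta$ is at most the right side of~(\ref{eq:in1}) for $S'$, and hence for $S$. Moreover, either $R'=0$ or $R'([M])\le R([M])-\Delta$, so~(\ref{eq:in2}) holds. Thus $R'\in\mathcal{R}$ and $R-R'\in[0,\Delta]^M$.
\end{IEEEproof}

\section{Gaussian Channel}

\subsection{Achievability: Proof of Theorem~\ref{thm:inner}}
\label{sec:inner}

{\bf Motivating Example:} Take $M=K=2$ and $G=gI$. Each receiver hears only one transmitter, so no positive rate is possible without feedback. With feedback a message can travel in two hops: first to the other transmitter, through the feedback link, and then from both transmitters to their receivers. Letting the hops take turns would cost a constant fraction of the rate. Running them together costs only a constant fraction of the power, provided that they do not disturb each other. Constraints~(\ref{eq:in1}) and~(\ref{eq:in2}) describe these two hops.

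Now fix any $G$ and $R\in\mathcal{R}$. As $\mathcal{C}$ is closed, we may scale $R$ by a factor just below $1$, and so assume that every constraint with a positive left side is strict. For block length $n$, let $\mathcal{W}_m=\{1,\ldots,\lfloor2^{nR_m}\rfloor\}$ and $\mathcal{W}=\prod_m\mathcal{W}_m$.

Codewords are rows of length $n$. We write $\bx(w)$ and $\bu(w)$ for the $M\times n$ matrices with rows $x_m(w_m)$ and $u_m(w)$. A block of noise is denoted by $\bZ$ and its $k$th row by $\bZ_k$, and likewise for outputs. The next lemma provides one standard code for each hop. It does not involve feedback.

\begin{lemma}
\label{lem:codes}
Let $W$ be uniform on $\mathcal{W}$. There exist $\epsilon_n\to0$ and the following codes.
\begin{enumerate}
\item \emph{MAC code:} maps $x_m:\mathcal{W}_m\to\mathbb{C}^n$ with $E[x_m(W_m)]=0$ and $E\|x_m(W_m)\|^2\le n/2$, and a decoder $\phi$ with
\begin{align*}
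\Pr\{\phi(G\bx(W)+\bZ)\ne W\}\le\epsilon_n.
\end{align*}
\item \emph{Common-message code:} maps $u_m:\mathcal{W}\to\mathbb{C}^n$ with $\|u_m(w)\|^2\le n/2$ for all $w$, and decoders $\psi_1,\ldots,\psi_K$ with
\begin{align*}
\Pr\{\psi_k(g_k\bu(W)+\bZ_k)\ne W\}\le\epsilon_n.
\end{align*}
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
These are the usual direct theorems for the two channels; see~\cite{ElGamalKim,JindalLuo}. The Appendix proves them in the form stated.
\end{IEEEproof}

We send independent uniform tuples $W^{(1)},\ldots,W^{(B)}\in\mathcal{W}$ in $B+1$ blocks. In the formulas below, a codeword whose argument has block index $0$ or $B+1$ is zero.

{\bf Encoding:} In block $b$, transmitter $m$ sends
\begin{align}
\label{eq:scheme}
x_m\big(W_m^{(b)}\big)+u_m\big(V^{(b-1)}\big),
\end{align}
where $V^{(b)}$ is computed from the feedback after block $b\le B$ as
\begin{align*}
V^{(b)}:=\phi\big(\bY^{(b)}-G\bu(V^{(b-1)})\big).
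\end{align*}
All transmitters compute the same estimates, right or wrong. The subtraction is therefore exact, and $V^{(b)}=\phi(G\bx(W^{(b)})+\bZ^{(b)})$. The two terms of~(\ref{eq:scheme}) are independent and the first has mean zero. Their expected energies thus add, and the power constraint holds.

{\bf Decoding:} For $b=B,B-1,\ldots,1$, receiver $k$ sets
\begin{align*}
\hat W^{(b)}:=\psi_k\big(\bY_k^{(b+1)}-g_k\bx(\hat W^{(b+1)})\big).
\end{align*}

{\bf Error Probability:} By Lemma~\ref{lem:codes} and the union bound, with probability at least $1-B(K+1)\epsilon_n$ we have
\begin{align}
\label{eq:good1}
\phi\big(G\bx(W^{(b)})+\bZ^{(b)}\big)&=W^{(b)},\\
\label{eq:good2}
\psi_k\big(g_k\bu(W^{(b)})+\bZ_k^{(b+1)}\big)&=W^{(b)}
\end{align}
for all $1\le b\le B$ and all $k$. On this event,~(\ref{eq:good1}) says that $V^{(b)}=W^{(b)}$. If $b=B$, or if $\hat W^{(b+1)}$ is correct, then receiver $k$ evaluates precisely the left side of~(\ref{eq:good2}), so $\hat W^{(b)}$ is correct. By downward induction, every receiver recovers every message.

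Letting $n\to\infty$ gives $\frac{B}{B+1}R\in\mathcal{C}$, and letting $B\to\infty$ proves the theorem.

\subsection{Outer Bound: Proof of Theorem~\ref{thm:outer}}
\label{sec:outer}

We use the usual cut-set argument. Given a code of length $N$, put $Q=\frac1N\sum_iE[X[i]X[i]^*]\in\mathcal{Q}$. We treat two cases together:
\begin{itemize}
\item $S$ is any nonempty set and $(\tilde Y,H,\tilde Z)=(Y,G_S,Z)$;
\item $S=[M]$ and $(\tilde Y,H,\tilde Z)=(Y_k,g_k,Z_k)$.
\end{itemize}
In both cases $W_S$ can be decoded from $\tilde Y^N$, and $X_{S^c}[i]$ is determined by $(W_{S^c},\tilde Y^{i-1})$. For reliable codes, Fano's inequality gives $\delta_N\to0$ with
\begin{align*}
&N(R(S)-\delta_N)\le I(W_S;\tilde Y^N|W_{S^c})\\
&\quad=\sum_i\big[h(\tilde Y[i]\,|\,W_{S^c},\tilde Y^{i-1})-h(\tilde Y[i]\,|\,W_{[M]},\tilde Y^{i-1})\big]\\
&\quad\overset{(a)}{\le}\sum_i\big[h(HX_S[i]+\tilde Z[i])-h(\tilde Z[i])\big]\\
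&\quad\overset{(b)}{\le}N\log\det(I+HQ_SH^*).
\end{align*}
In $(a)$, we remove the known contribution of $X_{S^c}[i]$ from the first entropy and drop its conditioning, and we condition the second entropy further on $X[i]$. Step $(b)$ uses the independence of $X[i]$ and $Z[i]$, the Gaussian maximum-entropy bound, and the concavity of $\log\det$.

The first case gives~(\ref{eq:out1}) as $N\to\infty$. In the second case the same $Q$ serves every $k$. We may thus minimize over $k$ before maximizing over $Q$, which gives~(\ref{eq:out2}).

\subsection{Recovering the Original Inner Region}
\label{sec:original}

The approximation theorem is now proved. For comparison, we turn to the explicit region $\mathcal{R}_M$ of~\cite[Theorem~3]{SGG}. For $0\le\rho\le1$, let $\mathcal{R}(\rho)$ be defined by
\begin{align}
\label{eq:rho1}
R(S)&\le\log\det\left(I+(1-\rho)G_SG_S^*\right),\quad\forall S\subsetneq[M],\\
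\label{eq:rho2}
R([M])&\le\log(1+\sigma_k),\quad\forall k,
\end{align}
where $\sigma_k=(1-\rho)\|g_k\|^2+\rho\,|\sum_mg_{mk}|^2$.

The region $\mathcal{R}_M$ is the union of these sets over $\rho$, but with $\sum_m|g_{mk}|$ in place of $|\sum_mg_{mk}|$. It always contains $\mathcal{R}(0)$, and it equals $\bigcup_\rho\mathcal{R}(\rho)$ when the gains into each receiver share a phase.

\begin{remark}
\label{rem:phase}
For other phases, $\mathcal{R}_M$ need not be achievable. Take $g_1=(1,1)$ and $g_2=(1,-1)$. The choice $\rho=\frac12$ puts the rate pair $(1,1)$ in $\mathcal{R}_M$. However, $g_1Qg_1^*+g_2Qg_2^*=2\operatorname{tr}Q\le4$ for $Q\in\mathcal{Q}$. Hence $\SNR_0\le2$, and Theorem~\ref{thm:outer} gives $R_1+R_2\le\log3<2$. $\Box$
\end{remark}

\begin{theorem}[Phase-Corrected Region]
\label{thm:original}
For every $G$ and every $0\le\rho\le1$,
\begin{align*}
\mathcal{R}(\rho)\subseteq\mathcal{C}\subseteq\mathcal{R}(0)\oplus[0,\log M]^M.
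\end{align*}
\end{theorem}
\begin{IEEEproof}
Every $Q\in\mathcal{Q}$ has trace at most $M$, so $Q\preceq MI$. At $\rho=0$, the bounds~(\ref{eq:out1}) and~(\ref{eq:out2}) therefore exceed~(\ref{eq:rho1}) and~(\ref{eq:rho2}) by at most $|S|\log M$ and $\log M$. The last paragraph of the proof of Corollary~\ref{cor:gap} now gives the second inclusion.

For the first inclusion we use the codebook of~\cite{SGG}, and again reduce each decoding step to a nonfeedback problem. Scale $R\in\mathcal{R}(\rho)$ down as before. Choose $P<1$ so that the strict constraints remain strict when $G$ is replaced by $\sqrt P\,G$. For all $v\in\mathcal{W}$, $m$ and $w_m$, draw independent words $u(v)$ and $x_m(v,w_m)$ with i.i.d.\ $\CN(0,P)$ entries. Let $\bc(v,w)$ have rows
\begin{align*}
c_m(v,w_m)=\sqrt\rho\,u(v)+\sqrt{1-\rho}\,x_m(v,w_m).
\end{align*}
Suppose that $\bc(v,w)$ is sent. Claim~\ref{claim:mac} in the Appendix applies twice.
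\begin{itemize}
\item Knowing $v$, a transmitter removes $u(v)$ and its own word from the feedback. What remains is a MAC with the other $M-1$ users, so by~(\ref{eq:rho1}) it can decode $w$.
\item Knowing $w$, receiver $k$ sees the codebook $\{g_k\bc(v,w)\}_{v\in\mathcal{W}}$, whose entries are i.i.d.\ $\CN(0,P\sigma_k)$. By~(\ref{eq:rho2}) it can decode $v$.
\end{itemize}

Fix $W^{(0)}$ and $W^{(B+1)}$ in advance. In block $b$, transmitter $m$ sends $c_m(v,W_m^{(b)})$, where $v$ is its estimate of $W^{(b-1)}$. It sends zero instead if this word has energy above $n$. With probability tending to $1$, the matrices $\bc(W^{(b-1)},W^{(b)})$, $1\le b\le B+1$, have no row of energy above $n$, and all the decodings just described succeed on them. Forward induction then shows that these matrices are the ones sent, and backward induction shows that all receivers are correct. Fix a codebook no worse than the average, and let $n\to\infty$ and then $B\to\infty$.
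\end{IEEEproof}

Since $\log M\le\log\{2(M-1)\}$, this gives the outer inclusion of~\cite[Corollary~3]{SGG} for all gains. The same estimate covers the outer region printed in~\cite[Theorem~4]{SGG}, because a conditional covariance is dominated by the unconditional one and $(\sum_m|g_{mk}|)^2\le M\|g_k\|^2$. The inner inclusion $\mathcal{R}_M\subseteq\mathcal{C}$ follows when the gains into each receiver share a phase. By Remark~\ref{rem:phase}, it cannot hold without some restriction.

\section{Conclusion}

Up to $1.062$ bits per transmitter, the Gaussian multicast channel with full noiseless feedback is limited by just two nonfeedback problems: the MAC obtained by merging the receivers, and the common-message channel obtained by merging the transmitters. Codes for the two can be designed separately and added. We have not tried to optimize the constant. The exact cancellation at the transmitters relies on all of them seeing the same outputs, and it would be interesting to know whether a similar reduction exists for partial or noisy feedback.

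\appendix[Proof of Lemma~\ref{lem:codes}]

Both codes come from the random coding theorem for the Gaussian MAC without feedback. We prove it by the standard likelihood-ratio argument~\cite{Shannon57,PPV}.

\begin{claim}
\label{claim:mac}
Let $H$ have one column per user, and suppose that $R(S)<\log\det(I+PH_SH_S^*)$ for every set $S$ of users with $R(S)>0$. Give user $m$ at most $2^{nR_m}$ codewords, with all entries i.i.d.\ $\CN(0,P)$. Then maximum-likelihood decoding of $W$ from $\bY=H\bx(W)+\bZ$ has error probability tending to $0$, on average over the codebooks.
\end{claim}
\begin{IEEEproof}
Let $L=p(\bY|\bx(W))$ be the likelihood of the true tuple. Let $L_S$ be the mean likelihood when the rows in $S$ are redrawn, with $\bY$ and the other rows held fixed.

Condition on $W$, $\bx(W)$ and $\bY$. A tuple that differs from $W$ exactly on $S\ne\varnothing$ has mean likelihood $L_S$. By Markov's inequality, its likelihood reaches $L$ with probability at most $L_S/L$. There are at most $2^{nR(S)}$ such tuples, and none if $R(S)=0$. The error probability is therefore at most
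\begin{align*}
\sum_{S:\,R(S)>0}E\min\big\{1,\,2^{nR(S)}L_S/L\big\}.
\end{align*}
Now $\log(L/L_S)$ is a sum of $n$ i.i.d.\ integrable terms with mean
\begin{align*}
I(X_S;Y|X_{S^c})=\log\det(I+PH_SH_S^*)>R(S).
\end{align*}
By the law of large numbers, each expectation tends to $0$.
\end{IEEEproof}

Choose $P<\frac12$ so that the strict constraints among~(\ref{eq:in1}) and~(\ref{eq:in2}) remain strict with $P$ in place of $\frac12$. For the MAC code, apply Claim~\ref{claim:mac} with $H=G$.

For the common-message code, let $Q$ attain~(\ref{eq:snr0}), and draw all columns of all matrices $\bu(w)$ independently from $\CN(0,PQ)$. Receiver $k$ sees at most $2^{nR([M])}$ words $g_k\bu(w)$. Their entries are i.i.d.\ complex Gaussian with variance $Pg_kQg_k^*\ge P\,\SNR_0$, so the one-user case of Claim~\ref{claim:mac} applies.

In both codes, replace each word of energy above $n/2$ by zero and keep the decoders. All entries have variance at most $P<\frac12$, so this alters a transmitted word with probability tending to $0$. The sum of the $K+1$ error probabilities thus still has mean tending to $0$. Fix codebooks for which it is at most its mean.

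Finally, subtract $E[x_m(W_m)]$ from every word of user $m$, and let $\phi$ add the resulting known offset back to its input. This centers the MAC code without changing its error probability or increasing its average energy.

\end{document}
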